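# Which Non-Parametric Misperceptions Are Immune to Systematic Fooling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler showed that an agent who fits a directed acyclic graph (DAG) to long-run data always forecasts individual variables without bias if and only if the DAG is perfect. I answer the same question without assuming that the agent's theory is a graph. A *non-parametric theory* is any restriction on the joint distribution of finite-valued variables that survives relabeling, independent noise and independent replication, and meets mild regularity conditions. The agent fits it by minimizing an analytic $\phi$-divergence. Suppose the theory rules something out. I show that forecasts of individual variables are unbiased under every full-support objective distribution if and only if the agent maximizes likelihood and the theory's full-support part is a finite union of hierarchical log-linear models. Such an agent behaves as if he learned some marginal distributions and extrapolated from them by maximum entropy. The result is applied to hidden variables, selection among DAGs and arbitrary lists of conditional-independence assumptions.

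## 1 Introduction

A forecaster can hold a wrong view of how the economy works for a long time without being embarrassed. It is much harder for him to survive a record of underpredicting inflation on average. Anyone can detect that error, and a policy maker or a trading partner can exploit it. It is therefore natural to ask which wrong views are guaranteed never to produce it.

Spiegler (2020) posed this question for agents whose view is a causal DAG over observed variables. He found that they cannot be "systematically fooled" precisely when the DAG is *perfect*, meaning that any two direct causes of a variable are linked. Unbiased forecasts thus require much less than rational expectations.

DAGs over observed variables are, however, only one kind of view. People invoke hidden causes, believe in feedback, and let the data choose among rival explanations. They may also judge fit by something other than likelihood. In these cases there is usually no formula for the agent's belief, and the argument for DAGs does not apply.

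In this paper I treat a theory as an abstract set of distributions. I retain one feature of DAGs: the theory is *non-parametric*, so that a distribution it admits remains admissible when the variables are recorded differently. For finite-valued variables, and under mild regularity conditions, I determine all pairs of a theory and a divergence criterion that are immune to systematic fooling.

Apart from rational expectations, there is exactly one way to be immune. The agent acts as if he had a finite menu of databases, each reporting the joint distributions of certain groups of variables. He extends each database to a complete belief by maximum entropy, and adopts the extension that fits best. Entropy, likelihood and log-linearity appear nowhere in the assumptions. They follow from the requirement that the agent cannot be fooled.

*Example 1.1: The cost of acknowledging a hidden shock*

A central bank takes an action $a$, which affects inflation $\pi$. The private sector observes $a$ and forms an inflation forecast $e(a)$. Output is $y=\pi-e(a)$. Suppose the private sector believes in the chain $a\to\pi\to y$. This model is wrong, since it overlooks the role of expectations. But it is perfect, and so expected output is zero.

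Now let the private sector become more open-minded. It allows an unobserved shock, independent of policy, to affect both $\pi$ and $y$. This is the non-parametric instrumental-variables model. It contains the chain as a special case and fits any data at least as well. Nevertheless, Section 3 exhibits an equilibrium in which inflation averages $3/4$ while the forecast averages $1/2$. Relaxing an assumption has made the private sector exploitable.

*Plan of the paper*

Section 2 presents the model and Section 3 solves the example. Section 4 contains the two general results. The first concerns any closed model on a finite space: a likelihood maximizer can be made to underestimate a quantity if and only if his model is not closed under exponential reweighting toward that quantity. The second, which is the main result, classifies the immune non-parametric theories.

Section 5 applies the classification to likelihood maximizers. A causal model with unrestricted hidden variables is immune only if it is observationally equivalent to a perfect DAG. A menu of DAGs is immune only if its imperfect members are redundant. A list of conditional-independence assumptions is immune only if it describes a Markov random field. Each of these conditions is also sufficient. Section 6 discusses extensions, limitations and related work.

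## 2 The Model

Let $N=\{1,\dots,n\}$. A *domain* is a product $X=X_1\times\cdots\times X_n$ of non-empty finite sets. Singletons are allowed. The objective distribution $p\in\Delta(X)$ has full support, except in Section 3. For $u\in\mathbb R^X$, let $[u]$ denote the distribution proportional to $e^{u}$.

A *model* is a closed set $M\subseteq\Delta(X)$ whose set $M^+$ of full-support members is non-empty.

*Fitting a model*

A *criterion* is a real-analytic function $\phi$ on $(0,\infty)$ with $\phi''>0$, normalized so that $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Let $\phi(0)$ be its possibly infinite limit at zero. The agent's belief is a *best fit*, that is, a minimizer over $q\in M$ of

$$D(p,q)=\sum_x p(x)\,\phi\!\left(\frac{q(x)}{p(x)}\right).$$

Best fits exist by compactness and lower semicontinuity.

The leading criterion is *likelihood*, $\phi(r)=r-1-\ln r$, for which $D$ is the Kullback-Leibler divergence. It describes the long-run beliefs of a Bayesian whose prior has support $M$ (Berk (1966)). When $M$ is given by a DAG $R$ with parent sets $R(i)$, the likelihood best fit is $p_R(x)=\prod_i p(x_i\mid x_{R(i)})$, as in Spiegler (2020). Other criteria include both chi-square distances, squared Hellinger distance and the reversed Kullback-Leibler divergence.

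*Forecasts*

The agent forecasts a *target* $f:X\to\mathbb R$ after observing a *signal* $s$, which is any function of $x$. The *bias* of a full-support belief $q$ is

$$b(p,q)=\sum_a p(s=a)\,E_q(f\mid s=a)-E_p(f).$$

When $s$ is constant, the forecast is *ex ante* and $b=E_q(f)-E_p(f)$.

The agent *can be made to underestimate* $f$ if there is a full-support $p$ for which every best fit has full support and negative bias. Thus fooling never depends on how he breaks ties. Under likelihood, best fits have full support automatically.

*Non-parametric theories*

An assumption such as "money is independent of output" makes sense whatever values the variables take. Accordingly, a *theory* $M$ assigns a model $M(X)$ to every domain $X$. Inclusions and equalities between theories are meant to hold on every domain.

Given domains $X$ and $Y$, regard $X\times Y$ as the domain in which variable $i$ is the pair $(x_i,y_i)$. The *pooling* of $q\in\Delta(X)$ and $q'\in\Delta(Y)$ is the distribution $(q\otimes q')(x,y)=q(x)q'(y)$. A theory is *non-parametric* if it satisfies four conditions.

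**Condition 1 (Labels)** *If the maps $\iota_i:X_i\to Y_i$ are one-to-one, then $q\in M(X)$ if and only if the image of $q$ under $(\iota_1,\dots,\iota_n)$ belongs to $M(Y)$.*

**Condition 2 (Noise)** *If $q\in M(X)$ and $q'$ is uniform on $Y$, then $q\otimes q'\in M(X\times Y)$.*

**Condition 3 (Replication)** *If $q\in M(X)$, then $q\otimes q\in M(X\times X)$.*

**Condition 4 (Regularity)** *For all $u,v\in\mathbb R^X$, the set $\{t\in\mathbb R:[u+tv]\in M(X)\}$ is a finite union of points and intervals.*

Condition 1 says that neither the names of values nor values that never occur matter. Condition 2 says that appending an independent random digit to each variable cannot refute the theory. Condition 3 says the same about recording two independent periods in one observation.

Condition 4 is technical. It holds whenever $M(X)$ is *semialgebraic*, that is, described by finitely many polynomial equalities and inequalities. Indeed, along $[u+tv]$ a polynomial has the sign of a finite sum $\sum_k c_ke^{\lambda_kt}$, which is either identically zero or has finitely many zeros.

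Finite unions and intersections of non-parametric theories are non-parametric. Section 5 verifies the conditions for the main examples.

**Definition 1** *An agent with theory $M$ and criterion $\phi$ is **immune** if there is no domain on which he can be made to underestimate, ex ante, a function of a single variable.*

Using functions of $x_i$ is no stronger than using the level of a real-valued $x_i$. An underestimated $f(x_i)$ can be perturbed to be one-to-one, and its values can then serve as labels. Section 6.1 returns to forecasts that follow a signal.

## 3 The "Hidden Shock" Example

In Example 1.1, let $a$ and $\pi$ take values in $\{0,1\}$. The central bank plays each action with probability $\frac12$. Let $p(\pi=1\mid a)=\beta_a$, where $0<\beta_0<\beta_1<1$. The private sector maximizes likelihood over distributions of the form

$$q(a,\pi,y)=q(a)\sum_h q(h)\,q(\pi\mid a,h)\,q(y\mid\pi,h).$$

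Since $y=\pi-e(a)$, the data depend on the forecasts. In an *equilibrium*, $e(a)=E_q(\pi\mid a)$ for a best fit $q$ to the data that $e$ generates.

**Proposition 1** *Let $\sigma=\frac12(1+\beta_0-\beta_1)$. There is exactly one equilibrium with $e(0)\ne e(1)$, namely $e(0)=\sigma$ and $e(1)=1-\sigma$. Expected output in this equilibrium is $\frac12(\beta_0+\beta_1-1)$.*

**Proof.** Suppose $e(0)\ne e(1)$, and let $m_{a\pi}=q(\pi,\ y=\pi-e(a)\mid a)$. Clearly $m_{a0}+m_{a1}\le1$. We also have the instrumental inequality of Pearl (1995):

$$m_{0\pi}+m_{1\pi}\le\sum_h q(h)\big[q(y=\pi-e(0)\mid\pi,h)+q(y=\pi-e(1)\mid\pi,h)\big]\le1.$$

Let $z=\max\{m_{01},m_{10}\}$. These inequalities give $m_{00},m_{11}\le1-z$. Because $p(\pi\ne a)=\sigma$, the expected log-likelihood conditional on $a$ is at most

$$\sigma\ln z+(1-\sigma)\ln(1-z),$$

which is uniquely maximized at $z=\sigma$.

The maximum is attainable. Let $h\in\{0,1\}$ equal $1$ with probability $\sigma$, and set $\pi=a\oplus h$ and $y=\pi-e(\pi\oplus h)$, where $\oplus$ is addition modulo 2.

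All four pairs $(a,\pi)$ have positive probability, so every best fit has $m_{01}=m_{10}=\sigma$ and $m_{00}=m_{11}=1-\sigma$. Its forecasts are $\sigma$ and $1-\sigma$. They are distinct because $\sigma<\frac12$, and their average is $\frac12$. ■

The numbers in the Introduction correspond to $(\beta_0,\beta_1)=(0.6,0.9)$. In the data, output reveals the bank's action even when inflation is held fixed. The private sector denies that the action affects output directly. Its best explanation is that inflation and the hidden shock jointly encode the action. This requires the two actions to produce different inflation rates for each value of the shock, which pulls the average forecast to $\frac12$.

## 4 General Analysis

*Tilts*

Fix a target $f$ and a signal $s$. The *tilt* of a full-support $q$ by $t\in\mathbb R$ is

$$q^t(x)=\frac{q(x)\,e^{tf(x)}}{E_q(e^{tf}\mid s=s(x))}.$$

For $t>0$, it moves probability toward high values of $f$ and preserves the distribution of the signal. Note that $(q^t)^{t'}=q^{t+t'}$. The next result does not use Conditions 1-4, and the model need not be smooth or convex.

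**Proposition 2** *Let $M$ be a model on $X$.*

*(i) Under any criterion, if $q\in M^+$ and $q^T\notin M$ for some $T>0$, then the agent can be made to underestimate $f$. The objective distribution can be taken to be $q^t$ for some $t\in(0,T)$.*

*(ii) Under likelihood, if $q^t\in M$ for all $q\in M^+$ and $t>0$, then no best fit to any $p$ has negative bias.*

**Proof.** (i) Since $M$ is closed, we may restart the path at its last point in $M$ before $T$. So assume that $q^t\notin M$ for all $t\in(0,T]$. Define

$$V(t)=\min_{m\in M}D(q^t,m).$$

Then $V(0)=0$ and $V>0$ on $(0,T]$. Also, $V(t)\le D(q^t,q)\to0$ as $t\to0$.

Let $c>0$ be a lower bound on all $q^t(x)$ for $t\in[0,T]$. Let $m$ be a best fit to $p=q^t$, and write $r=m/p$. Then $c\,\phi(r(x))\le V(t)$ for every $x$. Hence there is $\varepsilon\in(0,T)$ such that for $t\in[0,\varepsilon]$,

$$\tfrac12\le r\le2\qquad\text{and}\qquad\max_x\,(r(x)-1)^2=O(V(t)).\tag{1}$$

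Here and below, the constants are uniform in $t\in[0,\varepsilon]$ and in the best fit. In particular, the minimum defining $V$ can be taken over the compact set $\{m\in M:m\ge c/2\}$, so $V$ is continuous on $[0,\varepsilon]$.

Let $g=f-E_p(f\mid s)$, so that $dq^t/dt=pg$. Since $m$ remains feasible as $t$ increases, the upper right derivative of $V$ satisfies

$$\overline V'(t)\le\frac{d}{d\tau}D(q^\tau,m)\Big|_{\tau=t}=E_p\big[g\,(\phi(r)-r\phi'(r))\big].$$

On $[\frac12,2]$ we have $\phi(r)-r\phi'(r)=-(r-1)+O((r-1)^2)$. By (1),

$$\overline V'(t)\le-E_p[g(r-1)]+O(V(t)).$$

Let $\bar r=E_p(r\mid s)$. Using $E_p(g\mid s)=0$ and (1),

$$b(p,m)=E_p\!\left[g\,\frac r{\bar r}\right]=E_p\!\left[g\,\frac{r-1}{\bar r}\right]=E_p[g(r-1)]+O(V(t)).$$

Therefore there is a constant $C$ such that every best fit $m$ to $q^t$ satisfies

$$\overline V'(t)\le C\,V(t)-b(q^t,m).\tag{2}$$

Suppose that for every $t\in(0,\varepsilon)$ some best fit has non-negative bias. Then the continuous function $e^{-Ct}V(t)$ has non-positive upper right derivative on $(0,\varepsilon)$, so it is non-increasing. This contradicts $V(\varepsilon)>V(0)=0$. Thus for some $t$ all best fits have negative bias. They have full support by (1).

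(ii) Let $m$ be a best fit to $p$. It has full support, so $m^t\in M$ for $t\ge0$. Hence

$$0\le\frac d{dt}D(p,m^t)\Big|_{t=0}=-E_p\big[f-E_m(f\mid s)\big]=b(p,m).\qquad■$$

*Maximum-entropy extrapolation*

A *hierarchy* $\mathcal S$ is a collection of subsets of $N$ that contains all singletons and is closed under taking subsets. Think of it as a database that reports the distribution of $x_S$ for each $S\in\mathcal S$.

Let $U_{\mathcal S}(X)$ be the linear space of functions $\sum_{S\in\mathcal S}u_S(x_S)$. The associated *hierarchical log-linear model* is

$$H_{\mathcal S}(X)=\{[u]:u\in U_{\mathcal S}(X)\}.$$

Let $p_{\mathcal S}$ be the distribution with the largest Shannon entropy among those that agree with $p$ on $x_S$ for every $S\in\mathcal S$.

The following is the main result.

**Proposition 3** *An agent with a non-parametric theory $M$ and a criterion $\phi$ is immune if and only if at least one of the following holds:*

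*(a) $M(X)=\Delta(X)$ for every $X$, so that he has rational expectations.*

*(b) The criterion is likelihood, and there are hierarchies $\mathcal S_1,\dots,\mathcal S_K$ such that for every $X$,*

$$M^+(X)=H_{\mathcal S_1}(X)\cup\dots\cup H_{\mathcal S_K}(X).\tag{3}$$

*In case (b), the best fits to $p$ are those among $p_{\mathcal S_1},\dots,p_{\mathcal S_K}$ that have the lowest entropy. Each has the correct marginal distribution for every variable.*

In particular, for each $n$ there are only finitely many immune theories, if we identify theories with the same full-support members. The proof rests on two lemmas. The first determines the theory and the second determines the criterion.

*The form of the theory*

For $S\subseteq N$, $u\in\mathbb R^X$ and $x,x'\in X$, define the mixed difference

$$\partial_Su(x,x')=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,u(x'_T,x_{N\setminus T}).$$

Say that $S$ is *active* in $u$ if $\partial_Su$ is not identically zero. Then

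$$u\in U_{\mathcal S}(X)\iff\text{every set that is active in }u\text{ belongs to }\mathcal S.\tag{4}$$

For the forward direction, $\partial_S$ annihilates any function that does not depend on some variable in $S$. For the reverse direction, fix $x$. Inclusion-exclusion gives $u(x')=\sum_{S\subseteq N}\partial_Su(x,x')$, and the term indexed by $S$ depends only on $x'_S$.

Let $\mathcal S(u)$ be the smallest hierarchy that contains all sets active in $u$. Write $L(X)=\{u:[u]\in M(X)\}$. This is a closed subset of $\mathbb R^X$.

**Lemma 1** *Let $M$ be non-parametric, and suppose that each $L(X)$ is closed under adding functions of a single variable. If $u\in L(X)$, then $U_{\mathcal S(u)}(Y)\subseteq L(Y)$ for every domain $Y$.*

**Proof.** Call $\rho:Y\to X$ a *recoding* if it has the form $\rho(y)=(\rho_1(y_1),\dots,\rho_n(y_n))$. Steps 1-3 hold for all domains $X,Y$ and every $u\in L(X)$.

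*Step 1: If $\rho$ is a one-to-one recoding, then $u\circ\rho\in L(Y)$.*

For every $t$, the function $u(x)-t\sum_i\mathbf 1\{x_i\notin\rho_i(Y_i)\}$ belongs to $L(X)$. As $t\to\infty$, the corresponding distribution converges to the image of $[u\circ\rho]$ under $\rho$. This limit belongs to $M(X)$, which is closed. Condition 1 gives the claim.

*Step 2: For any recodings $\rho^1,\dots,\rho^k$, we have $\sum_ju\circ\rho^j\in L(Y)$.*

Adding constant recodings to the list only adds a constant to the sum, so assume that $k$ is a power of two. By Conditions 3 and 2, the function

$$(x^1,\dots,x^k,y)\mapsto u(x^1)+\dots+u(x^k)$$

belongs to $L(X^k\times Y)$. Apply Step 1 to the one-to-one recoding $y\mapsto(\rho^1(y),\dots,\rho^k(y),y)$.

*Step 3: Every integer combination of functions $u\circ\rho$ belongs to $L(Y)$.*

Let $\Omega$ be the group of bijective recodings of $Y$ onto itself. It acts transitively on $Y$, so $\sum_{\omega\in\Omega}u\circ\rho\circ\omega$ is constant. Thus $-u\circ\rho$ differs by a constant from $\sum_{\omega\ne\mathrm{id}}u\circ\rho\circ\omega$. The claim follows from Step 2.

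*Step 4: Every real combination of functions $u\circ\rho$ belongs to $L(Y)$.*

Define $w_t(x,x')=u(x)+tu(x')$. By Step 3, $w_t\in L(X\times X)$ for every integer $t$. By Condition 4, this must hold on a non-degenerate interval, and hence for some irrational $\tau$.

Composing $w_\tau$ with a recoding that is constant in one of its two components gives $u\circ\rho$ or $\tau\,u\circ\rho$, up to a constant. Apply Step 3 to $w_\tau$. It follows that $L(Y)$ contains every combination of functions $u\circ\rho$ with coefficients in $\mathbb Z+\tau\mathbb Z$. This set of coefficients is dense in $\mathbb R$, and $L(Y)$ is closed.

*Step 5: Conclusion.*

Let $S$ be active in $u$, with $\partial_Su(x,x')\ne0$, and fix $y^*\in Y$. For $T\subseteq S$, define a recoding by

$$\rho^T_i(y_i)=\begin{cases}x_i'&\text{if }i\in T\text{ and }y_i=y_i^*,\\ x_i&\text{otherwise.}\end{cases}$$

Then

$$\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,u(\rho^T(y))=\partial_Su(x,x')\cdot\mathbf 1\{y_S=y_S^*\},$$

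because the terms cancel in pairs whenever $y_i\ne y_i^*$ for some $i\in S$. So the linear space in Step 4 contains every function of $y_S$, for every active $S$. Adding functions of single variables yields all of $U_{\mathcal S(u)}(Y)$. ■

*The form of the criterion*

**Lemma 2** *Suppose that (3) holds and that no $\mathcal S_k$ contains $N$. If the criterion is not likelihood, the agent is not immune.*

**Proof.** The hypothesis implies $n\ge2$. Let $X=\{0,1\}^n$ and $\chi(x)=(-1)^{x_1+\dots+x_n}$. Then $\sum_x\chi(x)v(x)=0$ for every $v$ in any of the spaces $U_{\mathcal S_k}(X)$.

For $z$ near zero, define $\psi(z)=1/(\phi')^{-1}(z)$. Then $\psi(0)=1$ and $\psi'(0)=-1$. If $\psi(z)\equiv1-z$, then $\phi'(r)=1-1/r$ near $1$, and analyticity implies that $\phi$ is likelihood. Hence

$$\psi(z)=1-z+cz^d+O(z^{d+1})\qquad\text{for some }c\ne0,\ d\ge2.$$

*Step 1: Choosing a belief.*

For a full-support $q$ and $j\in\{0,1\}$, let $\mu_j(q)=E_q[(\chi/q)^d\mid x_1=j]$. Suppose the variables are independent and each equals $0$ with probability $\frac13$. Then

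$$\mu_0=3^dA^{n-1},\qquad\mu_1=(-\tfrac32)^dA^{n-1},\qquad\text{where }A=3^{d-1}+(-1)^d(\tfrac32)^{d-1}>0.$$

So $\mu_0\ne\mu_1$ at this distribution, which belongs to every hierarchical model.

Let $U$ have maximal dimension among the spaces $U_{\mathcal S_k}(X)$, and let $H$ be the corresponding model. Each of the other spaces either equals $U$ or meets it in a proper subspace. We can therefore perturb the independent distribution to some $q\in H$ that lies in none of the models in (3) that differ from $H$, and still has $\mu_0\ne\mu_1$. In a neighborhood of $q$, the model $M(X)$ coincides with $H$.

*Step 2: Choosing the objective distribution.*

For small $\lambda$, let

$$p_\lambda(x)=q(x)\,\psi\!\left(\kappa+\lambda\frac{\chi(x)}{q(x)}\right),$$

where $\kappa=\kappa(\lambda)$ makes the probabilities sum to one. The implicit function theorem provides an analytic $\kappa$ with $\kappa(0)=0$. Since $\sum_x\chi(x)=0$, expanding $\psi$ in the normalization equation gives $\kappa=O(\lambda^d)$. The function $\chi$ also sums to zero on each set $\{x_1=j\}$. Hence

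$$\frac{p_\lambda(x_1=j)}{q(x_1=j)}=1-\kappa+c\lambda^d\mu_j(q)+O(\lambda^{d+1}).$$

For small $\lambda\ne0$ the two ratios differ, so $q$ underestimates the probability of one of the values of $x_1$.

*Step 3: The unique best fit to $p_\lambda$ is $q$.*

Parametrize $H$ by $q_v=[\ln q+v]$, where $v\in U$ and $\sum_xv(x)=0$. By construction, $\phi'(q/p_\lambda)=\kappa+\lambda\chi/q$. Therefore

$$\frac d{dt}D(p_\lambda,q_{tv})\Big|_{t=0}=\sum_x\big(\kappa q(x)+\lambda\chi(x)\big)\big(v(x)-E_qv\big)=0.$$

At $\lambda=0$ and $v=0$, the Hessian of $v\mapsto D(p_\lambda,q_v)$ is the positive definite form $\mathrm{Var}_q(v)$. So this function is strictly convex on a fixed ball around zero for all small $\lambda$, and $v=0$ is its unique minimizer on that ball.

Finally, $D(p_\lambda,q)\to0$, so all best fits converge to $q$ as $\lambda\to0$. For small $\lambda$ they therefore belong to $H$ and have parameters in the ball. ■

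**Proof of Proposition 3.** (**Only if**). Suppose the agent is immune. Apply Proposition 2(i) with a constant signal to every function of a single variable. It shows that each $L(X)$ is closed under adding such functions.

Let $\mathcal S_1,\dots,\mathcal S_K$ list the hierarchies $\mathcal S(u)$ that arise as $X$ ranges over all domains and $u$ ranges over $L(X)$. The list is finite because $N$ is finite. By (4), the left side of (3) is contained in the right side. Lemma 1 gives the reverse inclusion.

If some $\mathcal S_k$ contains $N$, then each $M(X)$ contains all full-support distributions and is closed, so (a) holds. Otherwise, Lemma 2 gives (b).

(**If**). In case (a), the unique best fit is $p$. In case (b), distributions without full support have infinite divergence, so it suffices to consider each $H_{\mathcal S}(X)$ in (3).

The set $H_{\mathcal S}(X)$ is closed relative to the interior of the simplex, and the sublevel sets of $D(p,\cdot)$ are compact subsets of that interior. So $D(p,\cdot)$ has a minimizer $q$ in $H_{\mathcal S}(X)$. The first-order conditions say that $E_qv=E_pv$ for all $v\in U_{\mathcal S}(X)$. That is, $q$ agrees with $p$ on $x_S$ for all $S\in\mathcal S$, including the singletons.

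Let $p'$ be any distribution with these marginals. Since $\ln q\in U_{\mathcal S}(X)$, we have $E_{p'}\ln q=E_q\ln q$. Writing $\mathrm{Ent}$ for entropy,

$$\mathrm{Ent}(q)-\mathrm{Ent}(p')=\sum_xp'(x)\ln\frac{p'(x)}{q(x)}\ge0.$$

Thus $q=p_{\mathcal S}$. Taking $p'=p$ gives $D(p,p_{\mathcal S})=\mathrm{Ent}(p_{\mathcal S})-\mathrm{Ent}(p)$. This proves immunity and the description of the best fits. ■

## 5 Causal Theories

Throughout this section the criterion is likelihood. A theory is *closed under pooling* if it contains $q\otimes q'$ whenever it contains $q$ and $q'$.

**Lemma 3** *Let $M$ be an immune non-parametric theory, and let $M'\subseteq M$ be a theory that is closed under pooling. Then $(M')^+\subseteq H_{\mathcal S}\subseteq M^+$ for some hierarchy $\mathcal S$. In particular, if $M$ itself is closed under pooling, then $M^+=H_{\mathcal S}$.*

**Proof.** For every set that is active in the logarithm of some member of $(M')^+$, choose one such member. Pool these finitely many distributions to obtain a member $[u]$ of $M'$. All the sets are active in $u$, as can be seen by varying one pooled component at a time. Take $\mathcal S=\mathcal S(u)$ and apply (4) and Lemma 1. ■

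### 5.1 Hidden Variables

A *causal model* $G$ consists of a DAG on $N$ together with finitely many hidden nodes. Hidden nodes have no parents and may send links to any nodes in $N$. Allowing them to have parents would add no generality (Evans (2016)). Number the nodes in $N$ so that links run from lower to higher numbers.

The model $M_G(X)$ consists of the marginals on $X$ of all distributions that factorize according to $G$. The hidden variables may have any finite ranges.

This theory is non-parametric. For Condition 1, the conditional distributions can be extended arbitrarily to unused values, or redirected away from them, without changing the outcome. Running two systems side by side shows that $M_G$ is closed under pooling. Since it contains the uniform distributions, Conditions 2 and 3 follow.

Next, the observed distribution is linear in the distribution of each hidden variable. Applying Carathéodory's theorem to one hidden variable at a time shows that $|X|$ values suffice for each, an argument due to Rosset et al. (2018). Thus $M_G(X)$ is a polynomial image of a product of simplices. It is compact, it is the closure of its full-support members, and it is semialgebraic by the Tarski-Seidenberg theorem.

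Call two nodes in $N$ *adjacent* if they are linked or share a hidden parent. Let $G^*$ be the DAG on $N$ that has the link $i\to j$ whenever $i<j$ and the two are adjacent. Let $C_j$ consist of $j$ and its parents in $G^*$. A *clique* is a set of pairwise adjacent nodes.

**Proposition 4** *The theory $M_G$ is immune if and only if $G^*$ is perfect and $M_G=M_{G^*}$.*

**Proof.** I first recall a standard fact: if $G^*$ is perfect and $\mathcal S$ is its hierarchy of cliques, then $M_{G^*}^+=H_{\mathcal S}$. Indeed, each $C_j$ is a clique, and each clique with largest element $j$ lies in $C_j$. So $H_{\mathcal S}$ consists of the normalized products $\prod_j\gamma_j(x_{C_j})$ of positive functions. Divide $\gamma_n$ by its sum over $x_n$. That sum is a function of the clique $C_n\setminus\{n\}$, and can be absorbed into an earlier factor. Continuing backward turns all the factors into conditional probabilities.

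(**If**). This follows from the fact and Proposition 3.

(**Only if**). By Lemma 3, $M_G^+=H_{\mathcal S}$ for some hierarchy $\mathcal S$.

First, $\{i,j\}\in\mathcal S$ if and only if $i$ and $j$ are adjacent. To see this, make these two variables binary and all others in $N$ constant. If the two are adjacent, $G$ can make them dependent with full support. Otherwise they are generated from constants and disjoint sets of independent hidden variables, so they are independent.

Second, $C_j\in\mathcal S$ for every $j$. Let $P=C_j\setminus\{j\}$ and make all variables in $N\setminus C_j$ constant. Let $r$ be any full-support distribution on $\{0,1\}^{C_j}$. Keep the variables in $P$ binary, but let variable $j$ be a pair $(x_j,z)\in\{0,1\}\times\{0,1\}^P$. For $\varepsilon>0$, consider

$$q_\varepsilon(x_P,x_j,z)\ \propto\ r(z,x_j)\prod_{i\in P}\varepsilon^{\mathbf 1\{x_i\ne z_i\}}.$$

Each factor involves variable $j$ alone, or $j$ and one adjacent variable. Hence $q_\varepsilon\in H_{\mathcal S}\subseteq M_G$.

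All children of $j$ are constant, so deleting $z$ from its output yields another member of $M_G$. As $\varepsilon\to0$, this member converges to $r$. Thus every such $r$ belongs to $M_G^+=H_{\mathcal S}$, and (4) gives $C_j\in\mathcal S$.

By the first claim, every member of $\mathcal S$ is a clique. By the second, each $C_j$ is then a clique, so $G^*$ is perfect. Every clique lies in some $C_j$, so $\mathcal S$ is exactly the hierarchy of cliques. Therefore $M_G^+=M_{G^*}^+$, and taking closures completes the proof. ■

Without hidden nodes $G^*=G$, and we recover the ex-ante version of Spiegler's theorem. In general, an immune agent's hidden causes must be dispensable: a perfect DAG without them gives the same beliefs about the observed variables.

**Corollary 1** *The theory $M_G$ is not immune in either of the following cases.*

*(i) There are distinct nodes $i,j,k\in N$ such that $i$ and $k$ are not adjacent, and each of them is a parent of $j$ or shares a hidden parent with $j$.*

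*(ii) All pairs in $N$ are adjacent, yet $M_G$ excludes some distribution.*

**Proof.** In case (i), $G$ can generate independent fair bits $x_i$ and $x_k$, with $x_j=x_i\oplus x_k$ with conditional probability $\frac34$. The set $\{i,j,k\}$ is active in the logarithm of this distribution, but it is not a clique. By (4) and Proposition 4, this rules out immunity. In case (ii), $G^*$ is complete, so $M_G\ne M_{G^*}$. ■

Case (i) covers Example 1.1. Case (ii) covers three variables in which each pair has its own hidden cause. That model imposes no conditional independence among the three variables, but it excludes three identical fair bits (Fritz (2012)). This exclusion is enough to make the agent exploitable.

### 5.2 Learning the Graph

Suppose the agent entertains a non-empty menu of DAGs on $N$, without hidden nodes, and lets the data choose among them. His theory is the union of their theories.

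**Proposition 5** *The agent is immune if and only if for every $R$ on the menu there is a perfect $R'$ on the menu with $M_R\subseteq M_{R'}$.*

**Proof.** (**If**). The theory has the form (3).

(**Only if**). It suffices to show that $R$ is perfect when $M_R$ is maximal under inclusion on the menu. Lemma 3 gives $M_R^+\subseteq H_{\mathcal S}\subseteq M^+$.

I claim that $H_{\mathcal S}\subseteq M_Q$ for a single $Q$ on the menu. Otherwise, choose for each $Q$ a member of $H_{\mathcal S}$ outside $M_Q$, and pool these distributions. The result belongs to $H_{\mathcal S}$, and hence to some $M_Q$. But the factorization formula satisfies $(q\otimes q')_Q=q_Q\otimes q'_Q$. So each pooled component belongs to $M_Q$, a contradiction.

Maximality now gives $M_R^+=H_{\mathcal S}=M_Q^+$. Thus $M_R$ is immune, and $R$ is perfect by Proposition 4. ■

For example, an agent who searches over all DAGs with at most one parent per node is immune. If he allows two parents per node and $n\ge5$, he is not. Consider the DAG with $R(2)=\{1\}$, $R(3)=R(4)=\{1,2\}$ and $R(5)=\{3,4\}$. Every pair in $\{1,2,3,4\}$ is active for some member of its model. A perfect DAG whose model contains this one must link all six pairs, so one of its nodes has at least three parents.

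### 5.3 Conditional-Independence Assumptions

Let $M$ consist of all distributions that satisfy a given list of statements $x_A\perp x_B\mid x_C$, where $A,B,C$ are disjoint. This covers the independence restrictions of chain graphs, ancestral graphs and graphs with feedback cycles. Such a theory is defined by polynomial equations, is unaffected by labels, contains the uniform distributions and is closed under pooling. Hence it is non-parametric.

**Proposition 6** *This theory is immune if and only if it is a Markov random field, in the sense that $M^+=H_{\mathcal C}$ for the hierarchy $\mathcal C$ of cliques of some undirected graph.*

**Proof.** Sufficiency follows from Proposition 3. For necessity, Lemma 3 gives $M^+=H_{\mathcal S}$. Form the graph whose edges are the pairs in $\mathcal S$, and let $\mathcal C\supseteq\mathcal S$ be its cliques.

For each statement on the list, $C$ separates $A$ from $B$ in this graph. Otherwise, take a path from $A$ to $B$ that avoids $C$, and make all variables off the path constant. Let the first variable on the path be a fair bit, and let each later one equal its predecessor with probability $\frac34$. This binary Markov chain belongs to $H_{\mathcal S}$ and violates the statement.

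A distribution that factorizes over the cliques of a graph satisfies every conditional independence given by separation in that graph (Lauritzen (1996, Ch. 3)). Hence $H_{\mathcal C}\subseteq M^+=H_{\mathcal S}\subseteq H_{\mathcal C}$. ■

## 6 Discussion

### 6.1 Forecasts that Follow a Signal

An immune agent also forecasts any $f(x_i)$ without bias after observing any single variable $x_j$. As in Spiegler (2020), the reason is that his belief $q$ has correct marginals, so

$$\sum_{x_j}p(x_j)E_q(f\mid x_j)=E_q(f)=E_p(f).$$

There is a converse when the signal is a principal's action $x_1$ whose distribution the theory leaves free. By this I mean that replacing the marginal of $x_1$ in a member of $M^+$ by any full-support marginal, while keeping the conditionals, gives another member.

Suppose a likelihood maximizer with such a non-parametric theory cannot be made to underestimate any $f(x_i)$ after observing $x_1$. By Proposition 2, $M^+$ is closed under the corresponding tilts. An ex-ante tilt differs from such a tilt only in the marginal of $x_1$. So Lemma 1 applies, and the theory again has the form (3).

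### 6.2 The Size of the Bias

Under likelihood, Proposition 2 has a quantitative version. Let $0\le f\le1$ and $q\in M^+$. In the notation of its proof, $V$ is now continuous on all of $[0,T]$. Put $r'=r/\bar r$. Then

$$\overline V'(t)\le-E_p[g\ln r']=E_p[g\,\phi(r')]-b(p,m)\le V(t)-b(p,m),$$

because $g\le1$ and $E_p\phi(r')=V(t)+E_p\ln\bar r\le V(t)$.

If at every $t$ some best fit had bias at least $-\beta$, then $e^{-t}(V(t)+\beta)$ would be non-increasing. Consequently, for every

$$\beta<\frac{\min_{m\in M}D(q^T,m)}{e^T-1},$$

there is an objective distribution at which all best fits underestimate $f$ by more than $\beta$.

### 6.3 The Role of the Assumptions

Replication cannot be dropped from Proposition 3. For $n=2$, the mixtures of at most two independent distributions satisfy the other three conditions. They are closed under ex-ante tilts by single variables, and hence immune under likelihood. They include some dependent distributions but not all, so (3) fails.

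Regularity cannot be dropped either. For $n=2$, take the closure of the set of full-support distributions whose odds ratios are all integer powers of two. This theory satisfies Conditions 1-3 and is immune under likelihood, but violates (3).

The results concern finite ranges and unrestricted objective distributions. If the objective process is known to lie in a special class, more theories may be safe, as Spiegler (2020) shows for linear-normal processes. Also, Proposition 4 reduces immunity to observational equivalence with one explicit DAG. It does not give a complete graphical test for that equivalence.

### 6.4 Related Literature

The question, the monetary-policy setting and the characterization for DAGs are due to Spiegler (2020). Eliaz et al. (2021) take undistorted marginals as a constraint and bound the distortion of correlations in recursive linear models. Ambuehl et al. (2026) survey this literature. Esponda and Pouzo (2016) develop equilibrium analysis for general models fitted by likelihood. Spiegler (2017, 2021) studies extrapolation from partial datasets, including by maximum entropy, as an assumed procedure. Proposition 3 derives such a procedure from immunity.

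The sufficiency half of Proposition 3 is classical: likelihood fitting of a hierarchical model reproduces the relevant marginals and maximizes entropy (Birch (1963), Csiszár (1975)). The contribution here is the converse, which starts from theories with no graphical, linear or smooth structure.

Several steps have precedents. Gourieroux et al. (1984) show that, among regular families indexed by their mean, linear exponential families are the ones for which misspecified likelihood always estimates the mean consistently. Proposition 2 is a one-sided counterpart for arbitrary closed models on a finite space. Its proof adapts the distance-function method for flow-invariant sets of Bony (1969) and Brezis (1970).

McCullagh (2000) characterizes factorial models as the *linear spaces* that are invariant under recodings of factor levels. Step 5 of Lemma 1 is a version of that result, while the preceding steps derive the linearity and invariance that it requires. Matúš (2012) reaches the conclusion of Proposition 6 from the hypothesis of log-convexity. Bec et al. (2026) single out the Kullback-Leibler divergence by requiring best approximation in generalized exponential families to coincide universally with moment matching. Lemma 2 is in the same spirit, but uses one fixed theory and only single-variable marginals. Finally, Evans (2023) shows that a discrete hidden-variable model is equivalent to some DAG exactly when it imposes no non-trivial inequality constraints. Proposition 4 characterizes equivalence to a perfect DAG in terms of the agent's forecasts.
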